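# WORST-CASE COST OF FINITE-TIME QUANTIZED COORDINATION UNDER ARBITRARY ROUTING: A SHARP TRANSITION AT WORD LENGTH 2N

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finite-time quantized averaging lets the nodes of a decentralized learning system agree exactly on a model. The nodes forward integer-valued tokens and average those that meet. Existing guarantees assume random routing. We ask how often the averaging can take effect when routing is arbitrary, and how this number depends on the quantization level and the model dimension. For $N$ tokens with $n$ coordinates in $\{0,\dots,K\}$, stored in $Q$-bit words, we prove that the answer is $\sum_{j\le N-2}\binom Qj$ up to a factor polynomial in $N$, uniformly in $n$. There is therefore a sharp transition at $Q=2N$. Below it, we determine the answer up to constants as $\Theta(\min\{nNK^2,N^2K\})$. For fixed $N$ and growing $K$, the answer is asymptotic to $\kappa_N(\ln K)^{N-2}$, with an explicit constant that does not depend on $n$. We also determine the maximal $s$-energy of exact averaging in any normed space up to a polynomial factor.

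## 1 INTRODUCTION

Decentralized learning replaces the server by an averaging protocol. Q-pFedMe (Anonymous, 2026) uses a protocol called DQuFTA, derived from the mass-splitting algorithms of Rikos et al. (2022) and Bastianello et al. (2023). Each node quantizes its model at level $\Delta$ and releases it as a token. A node holding several tokens adds them, splits the sum into nearly equal integer parts, and forwards the parts. The protocol stops once all tokens agree to within one unit in every coordinate.

For uniformly random forwarding on a static digraph, Anonymous (2026) give a bound of order $1/\Delta$ on the number of steps. They name asynchronous networks, time-varying networks and event-triggered communication as open directions. These directions lead to a common question. Delays can make the elapsed time arbitrarily long, but only finitely many meetings involve tokens that actually disagree. We call these meetings *effective merges*. They are the events on which an ideal trigger would fire.

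*How many effective merges can one call of DQuFTA contain? Is the number polynomial or logarithmic in $1/\Delta$? Does it grow when millions of coordinates share the same tokens?*

The classical variance argument of Kashyap et al. (2007) gives $NK^2/8$ for one coordinate of range $K=\Theta(1/\Delta)$, and hence $nNK^2/8$ for $n$ coordinates. For real scalars, the $s$-energy method of Chazelle (2011; 2019) gives a polylogarithmic bound in $K$, with a slack exponential in $N$. Neither determines the answer.

**Main Contributions.**

- **A formula for all parameters.** The worst case equals a partial sum of binomial coefficients, up to a factor $N^{O(1)}$ independent of $K$ and $n$ (Theorem 1). Its growth in $K$ stops being linear when the word length passes $2N$.
- **Tight bounds for short words.** Below the transition we determine the worst case up to constants. Dimension costs a factor of order $\min\{n,\max(1,N/K)\}$. We also find the scalar leading constant when $\log K\ll N\ll K$ (Theorem 2).
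- **Exact asymptotics for long words.** For every fixed $N$ we find the leading term as $K\to\infty$ (Theorem 3).
- **A sharp energy bound.** We identify the exponential growth rate of the $s$-energy of exact averaging, for every $s\in(0,1]$ and every norm (Proposition 1).

## 2 NOTATIONS AND PRELIMINARIES

Unless stated otherwise, $\|\cdot\|$ is the $\ell_\infty$ norm. The diameter of a set of tokens is the largest distance between their values. Floors act coordinatewise. The binary entropy function is $H$. For integers $N\ge3$ and $K\ge2$, put

$$Q=\lceil\log_2(K+1)\rceil,\qquad \Gamma(N,Q)=\sum_{j=0}^{N-2}\binom Qj .$$

For $m\ge3$, put

$$\rho_m=\frac{m-2}{2m-2},\qquad \eta_m=\log_2\frac{m-1}{m-2}.$$

Then $\rho_m=2^{-1-\eta_m}$ and $\sum_{m=3}^N\eta_m\le\log_2N$.

We use Hermite's identity $\sum_{k=1}^{z}\lfloor (a+k-1)/z\rfloor=a$ for $a\in\mathbb Z$. We also use the following estimate, valid for integers $0<d<Q$ (MacWilliams & Sloane, 1977, Chapter 10, Lemma 7):

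$$2^{QH(d/Q)}\le\sqrt{8d}\,\binom Qd. \tag{1}$$

## 3 PROBLEM FORMULATION

There are $N$ tokens with initial values $y_1,\dots,y_N\in\{0,\dots,K\}^n$. A node of DQuFTA holding $z$ tokens with sum $y$ emits $\lfloor y/z\rfloor$, subtracts it from $y$, decrements $z$, and repeats. This gives the following operation.

**Definition 1.** A *merge* is an ordered list $S=(i_1,\dots,i_z)$ of $z\ge2$ distinct tokens. It replaces their values by

$$y'_{i_k}=\Big\lfloor \frac{\sum_{i\in S}y_i+(k-1)\mathbf 1}{z}\Big\rfloor,\qquad k=1,\dots,z. \tag{2}$$

Its *gap* is the diameter of $S$ just before the merge. It is *effective* if its gap is at least $2$. We write $W_n(N,K)$ for the largest number of effective merges, over all initial values and all sequences of merges.

A merge is effective exactly when it changes the multiset of values in some coordinate. Other merges can permute values within a coordinate, and we allow arbitrarily many of them. Merges preserve sums, commute with integer translations, and keep each coordinate between its minimum and maximum over $S$. A *real merge* replaces every value in $S$ by the exact mean.

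**Operational Assumptions.** We assume only that tokens are neither lost nor duplicated, and that a node finishes a split before processing new arrivals. Every execution is then a sequence of merges, whatever the topology, delays or routing rule.

Conversely, on the complete digraph any finite sequence of merges can occur, one merge per step, with positive probability. The stopping rule fires only when no further merge could be effective. Thus $W_n(N,K)$ is the exact worst case for DQuFTA. In Q-pFedMe one may take $K=\lceil\max_{i,j}\|x^r_{i,B}-x^r_{j,B}\|/\Delta\rceil$, where $x^r_{i,B}$ are the local models entering the protocol.

## 4 WORST-CASE SCHEDULES FOR QUANTIZED COORDINATION

Our lower bounds come from three schedules. All use only merges of pairs, so they also apply to pairwise quantized gossip. In a merge $(i,j)$, token $j$ receives the ceiling.

**Algorithm 1 (Cascade).**
*Input:* $m\ge2$ scalar tokens, consisting of an *outsider* and a *cluster* of diameter at most $1$. Let $h$ denote the current value of $1+\text{outsider}-\text{cluster mean}$.

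1. While $h\ge3$: choose a largest cluster token $v$ and merge $(v,\text{outsider})$. If $m\ge3$, then run Cascade on the cluster, with $v$ as its outsider.
2. While the $m$ tokens have diameter at least $2$: merge a smallest token with a largest one.

**Algorithm 2 (Settle($i$)).**
*Input:* scalar tokens $y_1\le\dots\le y_N$ with $y_{j+1}-y_j\le1$ for all $j<i$. Settle($0$) does nothing.

1. While $y_{i+1}-y_i\ge2$: merge $(i,i+1)$, then run Settle($i-1$).

**Algorithm 3 (Sweep).**

1. Merge $(1,2),(2,3),\dots,(N-1,N)$, in this order.

**Intuition behind the algorithms.** Each merge in step 1 of Cascade leaves two problems of about half the size. One has the same number of tokens and the other has one fewer. Merges therefore correspond roughly to binary words of length at most $Q$ with at most $N-2$ descents. A typical word has $Q/2$ descents, which explains the transition at $Q=2N$. Settle arranges that much of the mass moves one unit at a time. Sweep lets different coordinates make different merges effective.

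**Comparison with the Literature.** Cascade is an integer version of the recursive construction in Chazelle (2011; 2019), taken at averaging weight $1/2$. Settle is a schedule for chip-firing on a line (Anderson et al., 1989), in which each move fires a site as many times as possible.

Convergence times under connectivity assumptions or random schedules are studied by Nedić et al. (2009), Etesami & Başar (2016), Rikos et al. (2022) and Berenbrink et al. (2025). Chazelle & Karntikoon (2022) bound the $s$-energy when every interaction graph has few components. We make no such assumptions.

## 5 WORST-CASE ANALYSIS

We first state a proposition and two lemmas. All proofs are in Appendix A.

**Proposition 1 (Energy of exact averaging).** *Let $0<s\le1$ and $A=1/(2^s-1)$. Start from $N$ points of diameter at most $K$ in any normed space. The gaps $g_t$ of any sequence of real merges satisfy*

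$$\sum_t g_t^{\,s}\le\binom N2A^{N-2}K^s .$$

*Already on the real line, the supremum of this sum is at least $N^{-3/2}A^{N-2}K^s$.*

**Lemma 1 (Rounding error).** *Apply the same sequence of merges to the same initial values, once with rule (2) and once with exact means. The two values of each token always differ by at most $(N-1)/2$.*

**Lemma 2 (Dimension-free potential).** *For any sequence of merges on $m\ge2$ tokens there is a nonnegative quantity $\Psi$ such that, at all times,*

$$\operatorname{diam}-1\le\Psi\le m^2\max\{\operatorname{diam},1\}.$$

*A merge of gap $g$ lowers $\Psi$ by at least $\max\{g-1,0\}$. In particular, at most $m^2\operatorname{diam}$ effective merges remain at any time.*

**Theorem 1 (All word lengths).** *For all $N\ge3$, $K\ge2$ and $n\ge1$,*

$$\frac{\Gamma(N,Q)}{8N^5}\le W_1(N,K)\le W_n(N,K)\le 2N^6\,\Gamma(N,Q).$$

*Consequently, if $N\to\infty$ and $Q/N\to\alpha\in(0,\infty)$, then uniformly in $n$,*

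$$\frac{\log W_n(N,K)}{\log K}\longrightarrow\begin{cases}1,&\alpha\le2,\\ H(1/\alpha),&\alpha>2.\end{cases}$$

**Theorem 2 (Short words).** *Let $N\ge3$, $K\ge2$ and $n\ge1$.*

*(a)* **(Upper bound)** *$W_n(N,K)\le\min\{nNK^2/8,\ N^2K\}$.*

*(b)* **(Matching lower bound)** *For each $\varepsilon\in(0,2)$ there is $c_\varepsilon>0$ such that $Q\le(2-\varepsilon)N$ implies*

$$W_n(N,K)\ge c_\varepsilon\min\{nNK^2,\ N^2K\}.$$

*(c)* **(Scalar constant)**

$$\frac K2\Big\lfloor\frac{N^2}4\Big\rfloor-\Big\lceil\frac N2\Big\rceil KQ-\frac{N^3}4\le W_1(N,K)\le\frac{N^2K}8 .$$

*Hence $W_1(N,K)\sim N^2K/8$ when $\log K=o(N)$ and $N=o(K)$.*

**Theorem 3 (Long words).** *Fix $N\ge3$. As $K\to\infty$, uniformly in $n$,*

$$W_n(N,K)=(\kappa_N+o(1))(\ln K)^{N-2},\qquad \frac1{\kappa_N}=(N-2)!\,\ln2\prod_{m=4}^N\ln\frac{2m-2}{m-2}.$$

**Novelty of our Analysis.** Chazelle's potential weights pairs of points by the difference of their ranks, so it needs an order. We rewrite it as a sum over subsets of powers of diameters. This makes sense in every normed space, and one concavity inequality then gives the optimal base.

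Real-valued estimates cannot count merges whose gap consists of rounding error, and that error differs between coordinates. Lemma 2 handles these merges. It uses the fact that DQuFTA assigns remainders in the same order in every coordinate. Its potential is an integer analogue of the number of unresolved pairs in a comparator network (Knuth, 1998, §5.3.4).

**Comparison of Guarantees.** For exact averaging of real scalars, Chazelle (2019) bounds the energy by $2(4/s)^{N-1}$. For $K>2^N$ he obtains at most $(C\log K/N)^{N-1}$ steps of gap at least $1$. His matching lower bounds require an averaging weight of at most $1/3$, which excludes exact averaging.

Proposition 1 replaces the base $4/s$ by the optimal base $1/(2^s-1)$, lowers the exponent to $N-2$, and holds in every dimension. The optimal base is what makes the transition in Theorem 1 visible. Theorem 2 shows that the bound of Kashyap et al. (2007) has the right order for $K=O(N)$, and is too large by a factor of at least $K/N$ beyond that.

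**Remark 1.** Some polynomial factors are necessary on both sides of Theorem 1. The ratio $W_1/\Gamma$ has order $N^2$ in the asymptotic regime of Theorem 2(c). In Theorem 3 it tends to $\prod_{m=4}^N(1+\eta_m)^{-1}=\Theta(N^{-1/\ln2})$.

## 6 NUMERICAL ILLUSTRATION

The experiments of Anonymous (2026) use $N\in\{20,100\}$ and $Q\le21$, so all lie below the transition. Their CIFAR-100 setting has $N=100$, $n=11{,}220{,}132$ and $\Delta=10^{-6}$, with parameters in $[-1,1]$. This gives $K=2\cdot10^6$ and $Q=21$.

Table 1: Bounds on the worst-case number of effective merges in this setting.

| Bound | Value |
|---|---|
| Upper bound of Kashyap et al. (2007), summed over coordinates | $5.7\cdot10^{20}$ |
| Upper bound, Theorem 2(a) | $2\cdot10^{10}$ |
| Lower bound, Theorem 2(c) | $3.9\cdot10^{8}$ |

## 7 CONCLUSION

**Conclusion.** We determined how often quantized mass splitting can take effect under arbitrary routing. As $\Delta$ decreases, the worst case grows quadratically in $1/\Delta$ until $K\approx N/n$. It then grows linearly until the word length approaches $2N$, and eventually as $\log^{N-2}(1/\Delta)$. The model dimension never costs more than a factor polynomial in $N$.

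**Limitations.** We count effective merges. Elapsed time and forwarding traffic require assumptions on the routing, and typical random executions may be far shorter than our schedules. Near and above $Q=2N$, the exact polynomial factor remains open when $N$ and $Q$ grow together.

## A THEORY

### A.1 Proof of Proposition 1

**Upper bound.** Let $c=A-1\ge0$. With the convention $0^0=1$, define

$$\Phi=\sum_{U\subseteq\{1,\dots,N\},\ |U|\ge2}c^{|U|-2}\operatorname{diam}(U)^s .$$

Since $\binom Nk\le\binom N2\binom{N-2}{k-2}$, initially $\Phi\le\binom N2A^{N-2}K^s$. It suffices to show that a real merge of gap $g$ lowers $\Phi$ by at least $g^s$.

Suppose first that a pair $i,j$ merges. The term $U=\{i,j\}$ falls by $g^s$, and sets avoiding $i,j$ are unaffected. The other sets form triples $T\cup\{i\}$, $T\cup\{j\}$, $T\cup\{i,j\}$, where $T$ is nonempty and avoids $i,j$.

Let $a\le b$ be the diameters of the first two sets of a triple, in increasing order. The third has diameter at least $b$. Before the merge, the triple therefore contributes at least $c^{|T|-1}(a^s+Ab^s)$.

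The diameter of $T\cup\{x\}$ is a convex function of the point $x$. So after the merge all three diameters are at most $(a+b)/2$. Since $1+A=2^sA$, the triple now contributes at most

$$c^{|T|-1}(1+A)\Big(\frac{a+b}2\Big)^s=c^{|T|-1}A(a+b)^s .$$

Concavity and $b\ge a$ give $(a+b)^s-b^s\le(2a)^s-a^s=a^s/A$. Thus no triple increases.

For a general set $S$, repeatedly merge a pair that realizes the current diameter of $S$. Each step lowers $\Phi\ge0$ by at least $\operatorname{diam}(S)^s$, so this diameter tends to zero. The sum is preserved, so the points of $S$ converge to their mean. The first step lowers $\Phi$ by at least $g^s$, and $\Phi$ is continuous. This proves the upper bound.

**Lower bound.** Let $E_m$ be the supremum of the energy over finite sequences started from $m-1$ points at $0$ and one point at $1$. Then $E_2=1$.

For $m\ge3$, merge the last point with another point. Run a nearly optimal sequence, scaled by $1/2$, on the first $m-1$ points, and then merge those points. The result is a translate of the initial configuration scaled by $\frac12-\frac1{2(m-1)}=\rho_m$. Repeating gives

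$$E_m\ge\frac{2^{-s}E_{m-1}}{1-\rho_m^s}=\frac{E_{m-1}}{2^s-2^{-s\eta_m}}\ge\frac{A\,E_{m-1}}{1+\eta_m}.$$

The last step uses $1-2^{-s\eta_m}\le s\eta_m\ln2\le\eta_m(2^s-1)$. Finally, $\prod_{m=3}^N(1+\eta_m)\le e^{\log_2N}\le N^{3/2}$. ∎

### A.2 Proof of Lemma 1

We use the error expansion of Rabani et al. (1998). Fix a coordinate, and let $y_t,x_t\in\mathbb R^N$ be the integer and real states after $t$ merges. Let $M_t$ be the symmetric matrix that averages the $t$-th merged set $S_t$. Then $y_t=M_ty_{t-1}+e_t$. The error $e_t$ is supported on $S_t$ and sums to zero, and its entries on $S_t$ differ by at most $1$.

Fix a token $i$ and a time $t$. Let $w_t$ be the $i$-th unit vector and put $w_{r-1}=M_rw_r$. Then $y_t(i)-x_t(i)=\sum_{r=1}^t\langle w_r,e_r\rangle$.

Put $G(w)=\sum_{j<k}|w(j)-w(k)|$. Averaging $S_r$ removes the terms of $G$ inside $S_r$. By the triangle inequality, it does not increase the sum of the other terms. Hence

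$$|\langle w_r,e_r\rangle|=\frac1{|S_r|}\Big|\sum_{\{j,k\}\subseteq S_r}\big(w_r(j)-w_r(k)\big)\big(e_r(j)-e_r(k)\big)\Big|\le\frac{G(w_r)-G(w_{r-1})}2 .$$

The sum over $r$ telescopes to at most $G(w_t)/2=(N-1)/2$. ∎

### A.3 Proof of Lemma 2

Append $m+1$ auxiliary coordinates indexed by $r=0,\dots,m$. In coordinate $r$, token $i$ starts at $1$ if $i\le r$ and at $0$ otherwise. Rule (2) is monotone and preserves sums. So these coordinates always form a nested chain of $0/1$ vectors with $0,1,\dots,m$ ones. Any two tokens therefore agree in one auxiliary coordinate and differ in another.

Let $a(i,j)$ be the largest entry of $y_i-y_j$, including the auxiliary coordinates. Put $\omega(i,j)=a(i,j)+a(j,i)$. By the previous paragraph,

$$\max\{\|y_i-y_j\|,1\}\le\omega(i,j)\le2\max\{\|y_i-y_j\|,1\}.$$

Thus $\Psi=\sum_{i<j}(\omega(i,j)-1)$ is nonnegative and satisfies the stated bounds.

Consider a merge $S=(i_1,\dots,i_z)$ and a token $j\notin S$. Put $P=\sum_{i\in S}a(i,j)$ and $P'=\sum_{i\in S}a(j,i)$. In every coordinate, $-P'\le\sum_{i\in S}y_i-zy_j\le P$. By (2), in every coordinate,

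$$\Big\lfloor\frac{-P'+k-1}z\Big\rfloor\le y'_{i_k}-y_j\le\Big\lfloor\frac{P+k-1}z\Big\rfloor .$$

The new value of $\omega(i_k,j)$ is at most the difference of these two bounds. By Hermite's identity, the differences sum over $k$ to $P+P'$. So $\sum_{i\in S}\omega(i,j)$ does not increase.

For $k<l$, every entry of $y'_{i_l}-y'_{i_k}$ is $0$ or $1$. All pairs inside $S$ thus have $\omega=1$ after the merge. Before it, all had $\omega\ge1$ and one had $\omega\ge g$. ∎

### A.4 Proof of Theorem 1

#### A.4.1 Supporting lemma

Given a run of consecutive merges, link two tokens if they share a merge. The connected classes are the *components* of the run.

**Lemma 3.** *Let $C$ be a component of a run of real merges or of integer merges. The diameter of $C$ at the start of the run is at most the sum of the gaps of at most $|C|-1$ merges of the run.*

*Proof.* Add the merges one at a time. The current values of a component stay in the coordinatewise bounding box of its starting values. This box has the same diameter as those starting values.

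Suppose a merge of gap $g$ joins several components. By the triangle inequality through two merging tokens, the starting diameter of their union is at most $g$ plus the sum of their starting diameters. At most $|C|-1$ merges join components inside $C$, and the claim follows by induction. ∎

#### A.4.2 Upper bound

Run the real process alongside the integer process. Cut the sequence into *epochs*, closing an epoch at the first merge at which its real gaps sum to at least $1$. A closed epoch has $\sum g_t^s\ge1$. By Proposition 1, the number of epochs is at most

$$1+\binom N2A^{N-2}K^s\le N^2A^{N-2}K^s.$$

Remove the closing merge from an epoch, if it has one. By Lemma 3, each component of the remaining run starts with real diameter less than $1$. By Lemma 1, its integer diameter is at most $N-1$. Apply Lemma 2 to each component. The epoch then has at most $N^2(N-1)+1\le N^3$ effective merges. Therefore

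$$W_n(N,K)\le N^5\,2^{sQ}(2^s-1)^{-(N-2)}\qquad(0<s\le1).$$

Let $d=N-2$. If $Q\le2d$, take $s=1$ and use $2^Q\le2\Gamma(N,Q)$. Otherwise take $2^{-s}=1-d/Q$. By (1),

$$2^{sQ}(2^s-1)^{-d}=2^{QH(d/Q)}\le\sqrt{8d}\binom Qd\le2N\,\Gamma(N,Q).$$

#### A.4.3 Lower bound

Constant coordinates can be appended, so $W_1\le W_n$.

Consider one iteration of step 1 of Cascade. Let $\mu$ be the cluster mean and $\mu+g$ the outsider, so $g=h-1\ge2$. The chosen cluster token has value in $[\mu,\mu+1)$, so the merge is effective. In particular, the algorithm terminates by Lemma 2.

Suppose $m\ge3$. The chosen token receives at least $\mu+(g-1)/2$, and the rest of the cluster has mean at most $\mu$. The outsider receives at least $\mu+g/2$. By conservation of the sum, the new cluster mean is at most $\mu+g/(2m-2)$. Hence

$$h_{\text{recursive call}}\ge h/2,\qquad h_{\text{next iteration}}\ge\rho_mh. \tag{3}$$

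Start with $N-1$ tokens at $0$ and the outsider at $K$, so $h=K+1\ge2^{Q-1}$. Fix $1\le d\le\min\{N-2,Q-2\}$ and put $R=Q-2-d$.

Number the iterations of each call from $0$. A tuple $k\in\mathbb Z_{\ge0}^d$ addresses iteration $k_1$ of the top call, then iteration $k_2$ of the call launched there, and so on. By (3), the last addressed iteration takes place whenever

$$2^{Q-1}2^{-(d-1)}\prod_{l=1}^d\rho_{N-l+1}^{k_l}\ge4,\quad\text{that is,}\quad\sum_{l=1}^d(1+\eta_{N-l+1})k_l\le R. \tag{4}$$

Distinct tuples give distinct effective merges.

Let $\theta=1+2\log_2N/(d+1)$ and $R'=\lfloor R/\theta\rfloor$. Choose $k$ uniformly among the $\binom{R'+d}d$ tuples with $\sum_lk_l\le R'$. By symmetry, each $k_l$ has mean $R'/(d+1)$. By Markov's inequality, at least half of these tuples have $\sum_l\eta_{N-l+1}k_l\le(\theta-1)R'$, and so satisfy (4). Moreover,

$$\binom{R'+d}d\ge\frac1{d+1}\binom{R'+1+d}d\ge\frac{\theta^{-d}}{d+1}\binom{R+d}d,\qquad\theta^d\le e^{2\log_2N}\le N^3 .$$

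Thus $W_1\ge\binom{Q-2}d/(2N^4)$. This also holds for $d=0$, since $W_1\ge1$, and trivially for $d>Q-2$. Pascal's rule gives

$$\Gamma(N,Q)\le4\Gamma(N,Q-2)\le4N\max_{d\le N-2}\binom{Q-2}d\le8N^5W_1 .$$

The limit in the theorem follows from Stirling's formula. ∎

### A.5 Proof of Theorem 2

#### A.5.1 Upper bounds

Lemma 2 gives $W_n\le N^2K$.

In one coordinate, the multiset produced by an effective merge can be reached by one or more unit transfers. Each transfer goes from a value $a$ to a value $b\le a-2$. It lowers both $\sum_i(y_i-\bar y)^2$ and $\sum_{i<j}|y_i-y_j|$ by at least $2$, where $\bar y$ is the mean. Other merges change neither quantity. Initially the two quantities are at most $NK^2/4$ and $N^2K/4$.

Hence $W_1\le\min\{NK^2,N^2K\}/8$, where the first term is the bound of Kashyap et al. (2007). Also $W_n\le nW_1$. This proves (a) and the upper bound in (c).

#### A.5.2 Analysis of Settle

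Start with $m$ tokens at $0$ and $N-m$ tokens at $K$. Run Settle($m$), Settle($m+1$), …, Settle($N-1$).

Regard $d_j=y_{j+1}-y_j$ as a pile of chips at site $j$. A *firing* of site $j$ moves one unit from token $j+1$ to token $j$. It removes two chips from the site and adds one to each neighboring site. The merge $(j,j+1)$ consists of $\lfloor d_j/2\rfloor$ firings. The tokens stay sorted, all piles stay at most $K$, and every merge performed is effective.

*Counting firings.* At the end all piles are at most $1$. Every token is then within $N/2$ of the mean $K(N-m)/N$. The number $F_j$ of firings of site $j$ equals the total gain of the first $j$ tokens, and also the total loss of the others. Therefore

$$F_j\ge j\Big(\frac{K(N-m)}N-\frac N2\Big)\ \ (j\le m),\qquad F_j\ge(N-j)\Big(\frac{Km}N-\frac N2\Big)\ \ (j>m). \tag{5}$$

*Counting firings in large merges.* Call a merge *large* if it contains at least two firings. Give a merge with pile $d$ the weight $u=d-2$. A large merge has $u\ge2$ and contains at most $u$ firings.

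Consider a merge at site $i$ with $p=\lfloor d/2\rfloor$ firings. In the ensuing call Settle($i-1$), no site fires more than $p$ times. To see this, consider the first site about to fire a $(p+1)$-st time. It held at most one chip before the merge, has received at most $p$ from each side, and has lost $2p$. It therefore cannot fire.

So the next pile at site $i$ is at most $d-p$, and the first pile in the recursive call is at most $p+1$. Both have weight at most $u/2$.

The merges of one top-level call thus form a binary tree. The children of a merge are the next merge of the same call and the first merge of its recursive call. We call a step to the latter a *descent*. A merge at depth $\ell$ has weight at most $K2^{-\ell}$, so large merges have $\ell<Q$. In one top-level call, the number of firings in large merges reached by at least $b$ descents is therefore at most

$$\sum_{\ell=0}^{Q-1}K2^{-\ell}\sum_{j\ge b}\binom\ell j\le KQ\,\Pr[\operatorname{Bin}(Q,\tfrac12)\ge b]. \tag{6}$$

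Every firing outside a large merge is a separate effective merge. Take $m=\lfloor N/2\rfloor$. Summing (5) gives at least $Km(N-m)/2-N^3/4$ firings. Subtracting (6), with $b=0$, for each of the $\lceil N/2\rceil$ top-level calls proves (c).

#### A.5.3 Analysis of Sweep

Let $N\ge8$, $L=\lfloor N/4\rfloor$ and $k=\min\{K,L\}\ge2$. We show that

$$W_n(N,K)\ge\frac{Lk}4\min\Big\{\frac{nk}3,\frac L2\Big\}. \tag{7}$$

Call a scalar profile $(y_1,\dots,y_N)$ a *staircase* if it descends by steps of $0$ or $1$ from its maximum $M$ to its minimum $M'$, followed by a possibly empty run of values $M'+1$. Suppose $M\ge M'+2$. Let $a$ and $b$ be the last positions of $M$ and $M'$.

A sweep changes nothing before the merge $(a,a+1)$, which moves one unit to token $a+1$. For $a<i<b$, the merge $(i,i+1)$ maps $(y_i+1,y_{i+1})$ to $(y_i,y_{i+1}+1)$, in terms of the values before the sweep. It is effective whenever $y_i-y_{i+1}=1$. Later merges change nothing. The sweep therefore lowers token $a$ by one, raises token $b$ by one, and leaves a staircase.

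Start from a nonincreasing staircase from $k$ to $0$, whose first $L$ tokens equal $k$ and whose last $L$ tokens equal $0$. As long as $M>v>M'$, the drop from $v$ to $v-1$ stays in place and makes its merge effective. Each sweep removes one unit and adds one unit. So this condition holds at the start of each of the first $L\min\{v,k-v\}$ sweeps. There are $q=\lfloor k/2\rfloor\ge k/3$ consecutive levels $v$ in $[k/4,3k/4]$. Each of their drops is effective in at least $Lk/4$ sweeps.

Now use $n'=\min\{n,\lfloor L/q\rfloor\}$ coordinates and set the others to zero. In coordinate $c=0,\dots,n'-1$, put the $k$ drops on consecutive edges $(i,i+1)$, starting at $i=L+cq$. They fit because $(n'-1)q+k\le2L$. The selected drops of the different coordinates occupy $n'q\ge\min\{nk/3,L/2\}$ distinct edges. This proves (7).

#### A.5.4 Completing the proof of part (b)

Put $\delta=\varepsilon/8$. If $N$ is bounded in terms of $\varepsilon$, then so is $K<4^N$, and $W_n\ge1$ suffices. Assume therefore that $N$ is large.

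If $K<N/\delta$, then $k\ge\delta K/8$ and (7) gives the claim.

If $K\ge N/\delta$, use Settle with $m=N-\lceil\delta N\rceil$, and put $J=\lfloor\delta N\rfloor$. By (5),

$$\sum_{j\le J}F_j\ge\frac{\delta K}2\cdot\frac{J^2}2\ge\frac{\delta^3N^2K}{16}.$$

A merge at a site $j\le J$ is reached by at least $m-J\ge Q/2+\delta N$ descents. By (6) and Hoeffding's inequality, large merges account for at most

$$NKQ\,e^{-2\delta^2N^2/Q}\le2N^2Ke^{-\delta^2N}$$

of these firings. For large $N$, at least $\delta^3N^2K/32$ effective merges remain. ∎

### A.6 Proof of Theorem 3

Put $\hat\rho_3=1/2$ and $\hat\rho_m=\rho_m$ for $m\ge4$. With $\kappa_2=1$,

$$\kappa_m=\frac{\kappa_{m-1}}{(m-2)\ln(1/\hat\rho_m)}. \tag{8}$$

For fixed $\lambda\in(0,1)$, $c>0$ and an integer $p\ge1$, a Riemann sum gives, as $X\to\infty$,

$$\sum_{k\ge0:\ \lambda^kX\ge c}\big(\ln(\lambda^kX)+O(1)\big)^{p-1}=(1+o(1))\frac{(\ln X)^p}{p\ln(1/\lambda)}. \tag{9}$$

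#### A.6.1 Lower bound

Modify Cascade so that calls with $m=3$ skip step 1. During step 2, two of the three tokens are always within $1$ of each other. Each merge therefore takes the diameter $R$ to at least $R/2-1$, so $R+2$ at most halves. Initially $R+2\ge h$, and finally $R+2\le3$. Such a call makes at least $\log_2(h/3)$ effective merges.

Let $f_m(h)$ be the least number of effective merges made by a call on $m$ tokens with parameter at least $h$. For $m\ge4$, (3) gives

$$f_m(h)\ge\sum_{k\ge0:\ \rho_m^kh\ge3}f_{m-1}(\rho_m^kh/2).$$

Induction using (8) and (9) yields $f_N(K+1)\ge(\kappa_N-o(1))(\ln K)^{N-2}$.

#### A.6.2 Upper bound

Let $W(m,R)$ be the largest number of effective merges on $m$ tokens of diameter at most $R$, over all dimensions. Clearly $W(2,R)\le1$. By Theorem 1, $W(m,R)=O((\ln R)^{m-2})$ for fixed $m\ge3$. We prove the sharp bound by induction on $N$. Fix $\varepsilon\in(0,1/4)$. Implied constants below depend only on $N$ and $\varepsilon$.

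*Phases.* Consider $m\le N$ tokens and a sequence in which no merge contains all of them. Cut the sequence greedily into *phases*, which are maximal runs with more than one component. Two consecutive phases form a run with a single component. If the diameter at their start is at least $2N$, then Lemmas 2 and 3 show that they lower $\Psi$ by at least

$$\operatorname{diam}-(N-1)\ge\frac{\operatorname{diam}}2\ge\frac{\Psi}{2N^2}. \tag{10}$$

Now take all $N$ tokens. No effective merge follows a merge of all of them, so we may stop before the first such merge at a cost of $1$.

Let $r=\max_i\|y_i-\bar y\|$, where $\bar y$ is the global mean. This quantity never increases, and $r\le\operatorname{diam}\le2r$. Phases that start with $r<2N/\varepsilon$ contain $O(1)$ effective merges in total, by Lemma 2. Discard them. By (10), $O(\ln K)$ phases remain.

Let $r_0$ be the value of $r$ at the start of a phase. Call the phase *long* if it has a component of size $N-1$ whose final diameter is at most $\varepsilon r_0$. Otherwise call it *short*. For $N=3$ every phase is long.

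*Short phases.* Let $N\ge4$. A phase whose components all have size at most $N-2$ contains $O((\ln K)^{N-4})$ effective merges.

In any other short phase, a component of size $N-1$ keeps its diameter between $\varepsilon r_0\ge2N$ and $2r_0$. No merge contains that whole component. Its own potential $\Psi$ stays between $\varepsilon r_0/2$ and $2N^2r_0$. By (10), the run splits into $O(1)$ phases for these $N-1$ tokens, each with components of size at most $N-2$.

Altogether, short phases contribute $O((\ln K)^{N-3})$ effective merges.

*Long phases.* At the end of a long phase, let $\mu$ be the mean of the large component, and let $\mu+v$ be the remaining token. Then $\bar y=\mu+v/N$ and $\|v\|\le Nr_0/(N-1)$.

The next merge, if there is one, contains the remaining token. Let $z\ge2$ be its size. After this merge, its tokens are within $(1/z-1/N)\|v\|+\varepsilon r_0+1$ of $\bar y$. The other tokens are within $\|v\|/N+\varepsilon r_0$ of $\bar y$. Hence the new value of $r$ is at most

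$$\Big(\max\Big\{\frac{N-2}{2N-2},\frac1{N-1}\Big\}+2\varepsilon\Big)r_0=\lambda r_0,\qquad\lambda:=\hat\rho_N+2\varepsilon<1 .$$

Number the long phases from $0$. The $k$-th starts with $r\le\lambda^kK$, and so has at most $W(N-1,2\lambda^kK)$ effective merges. For $N=3$ this is at most $1$. For $N\ge4$, the induction hypothesis bounds it by $(\kappa_{N-1}+\varepsilon)(\ln(2\lambda^kK))^{N-3}+O(1)$. Summing with (9) gives

$$\limsup_{K\to\infty}\frac{W(N,K)}{(\ln K)^{N-2}}\le\frac{\kappa_{N-1}+\varepsilon}{(N-2)\ln(1/\lambda)} .$$

As $\varepsilon\to0$, the right side tends to $\kappa_N$ by (8). ∎
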